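\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\toP}{\xrightarrow{P}}
\newcommand{\toD}{\xrightarrow{\mathcal{D}}}

\title{A short proof of the consistency of the bias corrected minimum
distance estimator for short and long memory processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work gives a short proof of the theorem of Lana, Franco and Ndreca that
the bias corrected minimum distance estimator (BCMDE) is weakly consistent,
including its application to ARFIMA$(p,d,q)$ models. One inequality, which
bounds the effect of estimating the mean by an average of finitely many
absolute autocorrelations, replaces the exact bias formulas and the uniform
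decay estimates of the original argument. The proof covers any regression mean
of fixed dimension and any compact set of stationary ARFIMA parameters on which
the chosen autocorrelations identify the model. The same inequality leads to
the asymptotic distribution of the BCMDE with several parameters when $d<1/4$.
\end{abstract}

\section{Introduction}

The ARFIMA$(p,d,q)$ family (Granger and Joyeux, 1980; Hosking, 1981) contains
both the short memory ARMA models and models with long memory. Its parameters
can be estimated by matching a few sample autocorrelations to their theoretical
values, which gives the minimum distance estimator of Tieslau {\it et al.}
(1996). Estimating the mean biases the sample autocorrelations. For this reason
Lana (2016) and Lana, Franco and Ndreca (2018), henceforth LFN, match them
instead to ratios of expected sample autocovariances. The result is the bias
corrected minimum distance estimator (BCMDE), and the main theorem of LFN is
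its weak consistency.

That theorem assumes that the bias vanishes uniformly in the parameter, and
most of the effort lies in checking this assumption. LFN calculate the bias
exactly for a constant mean and for a linear trend. In each case they write it
as a weighted sum of autocorrelations and estimate the weights. They then show
that ARFIMA autocorrelations decay uniformly, by treating the moving average,
autoregressive and fractional parts separately and convolving them, under the
restriction $\sum_j|\phi_j|\le K<1$. A four-part argument, which takes the
convergence of the sample autocorrelations as known, completes the proof.
General results on extremum estimators (Newey and McFadden, 1994) can replace
that last argument, but they leave the bias and the sample autocorrelations to
be dealt with.

The objective of this work is to remove these calculations. Fitting $r$
regressors changes a sum of lagged products by only $r$ products of linear
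forms in the process. The variance of a linear form can be bounded by cutting
the sample into blocks of length $n$, and the bound involves only $n$
autocorrelations, whatever the sample size. Uniformity then follows from
continuity and compactness, so that no bias formula and no estimate of the
decay of ARFIMA autocorrelations is needed. Since the bound holds in $L^1$, it
also reduces the convergence of the sample autocorrelations to the ergodic
theorem. The triangle inequality finishes the proof. No result of LFN is used.

The individual tools are not new. The final step is the classical minimum
distance argument of Wolfowitz (1957). At lag zero, eigenvalue bounds for the
bias of the residual variance appear in Neudecker (1977), Dufour (1986) and
Kiviet and Kr\"amer (1992); see Kr\"amer and Berghoff (1991) for consistency.
Ing {\it et al.} (2016) expand long memory residuals in an orthonormal basis of
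an arbitrary design, as we do, and Caron and Dede (2017) compare residual and
error autocovariances in $L^1$. The block bound is a form of subadditivity, and
the compactness step is that of Dini's theorem. Our contribution is to combine
them into a short and complete proof for the BCMDE.

The text is arranged as follows. Section 2 fixes the model. Section 3 bounds
the bias. Section 4 states the consistency theorem and, as a by-product, the
asymptotic distribution. Section 5 concludes, and the proofs are in the
Appendix. The whole consistency proof occupies Appendices A to C.

\section{Linear and ARFIMA processes}

This section defines the processes and the statistics used in the sequel.

\subsection{Definition of the processes}

We observe $X_t=\mu_t+Y_t$, $t=1,\dots,T$, where $\{Y_t\}$ is the stationary
linear process
$$
Y_t=\sum_{j\in\mathbb Z}\psi_j(\lambda)a_{t-j},\qquad
0<\sum_{j\in\mathbb Z}\psi_j(\lambda)^2<\infty .
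$$
The parameter $\lambda$ lies in a compact subset $\Lambda$ of a Euclidean
space, and $\lambda_0$ is its true value. The white noise $\{a_t\}$ has mean
zero and variance $\sigma^2\in(0,\infty)$. It is i.i.d.\ or, more generally,
strictly stationary and ergodic. Write $\gamma_h$ and
$\rho_h=\gamma_h/\gamma_0$ for the autocovariances and autocorrelations of
$\{Y_t\}$. A linear process has a spectral density, so $\rho_h(\lambda)\to0$ as
$h\to\infty$ by the Riemann--Lebesgue lemma. Hence, for each fixed $\lambda$,
\begin{equation}\label{eq:A}
A_n(\lambda):=\frac1n\sum_{h=0}^{n-1}|\rho_h(\lambda)|\to0
\quad\text{as } n\to\infty .
\end{equation}

In the ARFIMA$(p,d,q)$ model, $Y_t=(1-B)^{-d}\phi(B)^{-1}\theta(B)a_t$, where
$B$ is the backward shift, $\phi(z)=1-\sum_{j=1}^p\phi_jz^j$ and
$\theta(z)=1+\sum_{j=1}^q\theta_jz^j$. The vector $\lambda$ consists of the
$\phi_j$, the $\theta_j$ and $d$. In an ARMA model $d=0$ is known and is left
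out of $\lambda$. We allow $\Lambda$ to be any compact subset of the
stationarity region, where $d<1/2$ and $\phi(z)\ne0$ for $|z|\le1$. The
autocovariances are $\gamma_h=\int_{-\pi}^{\pi}e^{ih\omega}f_\lambda(\omega)\,d\omega$,
with
\begin{equation}\label{eq:f}
f_\lambda(\omega)=\frac{\sigma^2}{2\pi}\,
\frac{|\theta(e^{-i\omega})|^2}{|\phi(e^{-i\omega})|^2}\,
\Big|2\sin\frac\omega2\Big|^{-2d}.
\end{equation}

\subsection{Estimation of the mean and of the autocovariances}

Let $X$, $Y$ and $\mu$ be the column vectors with coordinates $X_t$, $Y_t$ and
$\mu_t$, $t=1,\dots,T$. We assume that $\mu$ belongs to a known nonrandom
subspace of $\mathbb R^T$ of dimension at most $r$, with $r$ fixed. LFN
consider a constant mean ($r=1$) and $\mu_t=\alpha+\beta z_t$ ($r=2$). If $P$
is the orthogonal projection onto this subspace, the vector of least squares
residuals is $e=(I-P)X=(I-P)Y$. For $0\le k<T$, put
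$$
\hat\gamma_k=\frac1{T-k}\sum_{t=1}^{T-k}e_te_{t+k},\qquad
\tilde\gamma_k=\frac1{T-k}\sum_{t=1}^{T-k}Y_tY_{t+k},
$$
and let $\hat\rho_k=\hat\gamma_k/\hat\gamma_0$ and
$\tilde\rho_k=\tilde\gamma_k/\tilde\gamma_0$. A ratio with zero denominator is
taken to be zero.

Clearly $E(\tilde\gamma_k)=\gamma_k$. The product $Y_tY_{t+k}$ is a fixed
integrable function of the noise shifted by $t$, so the ergodic theorem gives
$\tilde\gamma_k\to\gamma_k$ almost surely.

\section{Bias in the sample autocovariance function}

This section studies the normalized bias
$$
B^\rho_{T,k}(\lambda)=\frac{E_\lambda(\hat\gamma_k)-\gamma_k}{\gamma_0},
$$
which depends on neither $\mu$ nor $\sigma^2$. The sign agrees with Equations
(9) and (12) of LFN.

\subsection{Bounding the bias}

Let $|\cdot|$ denote the Euclidean norm, and let
$$
\kappa_T(\lambda)=\max_{u\in\mathbb R^T,\ |u|=1}\frac{E_\lambda[(u'Y)^2]}{\gamma_0}
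$$
be the largest eigenvalue of the correlation matrix of $Y$. The next
proposition is the only estimate of the bias that the consistency proof needs.

\begin{proposition}\label{p:bound}
For every $\lambda\in\Lambda$, $0\le k<T$ and $1\le n\le T$,
\begin{equation}\label{eq:key}
|B^\rho_{T,k}(\lambda)|
\le\frac{E_\lambda|\hat\gamma_k-\tilde\gamma_k|}{\gamma_0}
\le\frac{2r\,\kappa_T(\lambda)}{T-k}
\le\frac{8rT}{T-k}\,A_n(\lambda).
\end{equation}
Proof in Appendix \ref{a:bound}.
\end{proposition}

\subsection{Uniform convergence of the bias}

Taking $n=T$ in \eqref{eq:key} shows that the bias vanishes uniformly whenever
the autocorrelations do. This contains Propositions 4 and 5 of LFN. Keeping $n$
bounded as $T$ grows shows that uniform decay need not be checked at all.

\begin{proposition}\label{p:unif}
If every $\rho_h$ is continuous on $\Lambda$, then
$\sup_{\lambda\in\Lambda}|B^\rho_{T,k}(\lambda)|\to0$ as $T\to\infty$, for each
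$k\ge0$. The continuity condition holds in the ARFIMA$(p,d,q)$ model.
Proof in Appendix \ref{a:unif}.
\end{proposition}

\section{Bias corrected minimum distance estimator}

Fix lags $k_1,\dots,k_m$ and a symmetric positive definite $m\times m$ matrix
$W$, and write $\|x\|=(x'Wx)^{1/2}$. Define
$\rho_{T,k}(\lambda)=E_\lambda(\hat\gamma_k)/E_\lambda(\hat\gamma_0)$. Whenever
$B^\rho_{T,0}\neq-1$,
\begin{equation}\label{eq:ratio}
\rho_{T,k}-\rho_k
=\frac{\rho_k+B^\rho_{T,k}}{1+B^\rho_{T,0}}-\rho_k
=\frac{B^\rho_{T,k}-\rho_kB^\rho_{T,0}}{1+B^\rho_{T,0}}.
\end{equation}
Let $\varrho$, $\varrho_T$, $\hat\varrho$ and $\tilde\varrho$ collect the values
of $\rho_k$, $\rho_{T,k}$, $\hat\rho_k$ and $\tilde\rho_k$ at the chosen lags.
The BCMDE $\hat\lambda$ is any measurable minimizer over $\Lambda$ of
$$
S(\lambda)=\|\hat\varrho-\varrho_T(\lambda)\|^2 .
$$
The following is Theorem 1 of LFN, for a general regression mean.

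\begin{theorem}\label{t:cons}
Suppose that $B^\rho_{T,k}\to0$ uniformly on $\Lambda$ for
$k\in\{0,k_1,\dots,k_m\}$, and that $\varrho:\Lambda\to\mathbb R^m$ is
continuous and injective. Then $\hat\lambda\toP\lambda_0$ as $T\to\infty$.
Proof in Appendix \ref{a:cons}.
\end{theorem}

Proposition \ref{p:unif} disposes of the condition on the bias.

\begin{corollary}\label{c:arfima}
If every $\rho_h$ is continuous on $\Lambda$ and $\varrho$ is injective, then
$\hat\lambda\toP\lambda_0$. In particular, the BCMDE is weakly consistent in
the ARFIMA$(p,d,q)$ model on every compact subset of the stationarity region on
which $\varrho$ is injective.
\end{corollary}

The restriction $\sum_j|\phi_j|\le K<1$ is thus unnecessary. It excludes, for
instance, the stationary autoregression with $\phi(z)=1-z+z^2/2$.

\begin{remark}
LFN do not list continuity of $\varrho$ or ergodicity in their statement. Their
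proof uses the continuity in Part 3, and in Part 1 it takes
$\hat\varrho\toP\varrho(\lambda_0)$ as known. We use ergodicity only to prove
this convergence, so it can be omitted if the convergence is assumed.

Neither condition can simply be dropped. Consider the AR$(1)$ model on
$\Lambda=[-1/2,1/2]$, fitted with the first lag, and let the true coefficient be
$0$. If $\{\eta_t\}$ is i.i.d.\ standard normal and $\xi$ is an independent
symmetric random sign, then $a_t=\eta_t+\xi\eta_{t-1}/2$ is a non-ergodic white
noise for which $\hat\rho_1$, and hence $\hat\lambda$, tends to $2\xi/5$. As for
continuity, take i.i.d.\ Gaussian noise and exchange the labels of the models
with coefficients $0$ and $1/2$, so that $\lambda_0=1/2$. By Theorem
\ref{t:clt} below, the fitted coefficient is small but nonzero with probability
tending to one, and therefore $\hat\lambda\toP0$.
\end{remark}

We turn to the asymptotic distribution, which plays no part in the consistency
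proof. Like LFN, we start from the central limit theorem for sample
autocorrelations,
\begin{equation}\label{eq:clt}
\sqrt T\,(\tilde\varrho-\varrho(\lambda_0))\toD N(0,C),
\end{equation}
where, with the autocorrelations evaluated at $\lambda_0$,
$$
C_{ij}=\sum_{l=1}^\infty(\rho_{l-k_i}+\rho_{l+k_i}-2\rho_{k_i}\rho_l)
(\rho_{l-k_j}+\rho_{l+k_j}-2\rho_{k_j}\rho_l).
$$
It holds, for example, for a stationary and invertible ARFIMA process with
$-1/2<d<1/4$ and i.i.d.\ noise with finite fourth moment (Hannan, 1976; Hosking,
1996). Appendix \ref{a:clt} shows that, for $d<1/4$, it makes no difference
whether \eqref{eq:clt} is stated for $\tilde\varrho$ or for $\hat\varrho$.

\begin{theorem}\label{t:clt}
In the ARFIMA$(p,d,q)$ model, let $\varrho$ be injective on $\Lambda$, and let
$\lambda_0$ be an interior point of $\Lambda$ with $d<1/4$ at which
\eqref{eq:clt} holds. If the Jacobian matrix $D$ of $\varrho$ at $\lambda_0$ has
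full column rank, then
$$
\sqrt T\,(\hat\lambda-\lambda_0)\toD
N\big(0,(D'WD)^{-1}D'WCWD(D'WD)^{-1}\big).
$$
Proof in Appendix \ref{a:clt}.
\end{theorem}

LFN obtain this limit for the ARFIMA$(0,d,0)$, AR$(1)$ and MA$(1)$ models with
constant mean, and leave the case of several parameters for future work. Our
proof follows the linearization argument of Pakes and Pollard (1989), and it
never differentiates the bias.

\section{Concluding remarks}

The exact bias is needed to compute the BCMDE, but not to prove its
consistency. Inequality \eqref{eq:key} controls both the correction and the
effect of the fitted mean on the sample autocorrelations. As a result, in a
compact family of linear processes with continuous autocorrelations, the only
condition left to check is that the chosen lags identify the parameter. We have
not studied which lags do so in a general ARFIMA model, nor the asymptotic
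distribution when $d\ge1/4$.

\appendix

\section{Proof of Proposition \ref{p:bound}}\label{a:bound}

The first inequality holds because $E(\tilde\gamma_k)=\gamma_k$.

For the second, let $L$ be the shift matrix defined by
$x'Ly=\sum_{t=1}^{T-k}x_ty_{t+k}$, and put $M=L+L'(I-P)$. The matrices $L$ and
$I-P$ have operator norm at most $1$, so $M$ has operator norm at most $2$.
Write $P=\sum_jq_jq_j'$ with at most $r$ orthonormal vectors $q_j$. Since
$Y-e=PY$,
$$
(T-k)(\tilde\gamma_k-\hat\gamma_k)=(Y-e)'LY+e'L(Y-e)=Y'PMY
=\sum_j(q_j'Y)(q_j'MY).
$$
As $|q_j|=1$ and $|M'q_j|\le2$, the Cauchy--Schwarz inequality bounds the
expected absolute value of each summand by $2\gamma_0\kappa_T$.

For the third, let $|u|=1$. Cut $\{1,\dots,T\}$ into
$\lceil T/n\rceil\le2T/n$ intervals $J$ of length at most $n$, and put
$Y_J=\sum_{t\in J}u_tY_t$. From $|u_su_t|\le(u_s^2+u_t^2)/2$ we get
$$
E(Y_J^2)\le\gamma_0\sum_{t\in J}u_t^2\sum_{s\in J}|\rho_{s-t}|
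\le2n\gamma_0A_n\sum_{t\in J}u_t^2 .
$$
By the Cauchy--Schwarz inequality again,
$E[(u'Y)^2]\le(2T/n)\sum_JE(Y_J^2)\le4T\gamma_0A_n$. Thus
$\kappa_T\le4TA_n$. $\square$

\section{Proof of Proposition \ref{p:unif}}\label{a:unif}

Let $\epsilon>0$. The sets $\{\lambda:A_n(\lambda)<\epsilon\}$, $n\ge1$, are open
in $\Lambda$, and they cover $\Lambda$ by \eqref{eq:A}. By compactness, there is
an $N$ such that those with $n\le N$ already cover it. For $T>\max(N,2k)$, apply
\eqref{eq:key} at each $\lambda$ with an $n\le N$ such that
$A_n(\lambda)<\epsilon$. This gives $|B^\rho_{T,k}|\le16r\epsilon$ throughout
$\Lambda$.

In the ARFIMA model, take $\sigma=1$ and choose $d^*\in(0,1/2)$ with $d\le d^*$
on $\Lambda$. By compactness, $d$ and
$|\theta(e^{-i\omega})/\phi(e^{-i\omega})|$ are bounded. Since
$2|\omega|/\pi\le|2\sin(\omega/2)|\le2$ for $|\omega|\le\pi$, Equation
\eqref{eq:f} gives a constant $c$ such that
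\begin{equation}\label{eq:dom}
f_\lambda(\omega)\le c\,|\omega|^{-2d^*},\qquad
\lambda\in\Lambda,\quad 0<|\omega|\le\pi .
\end{equation}
This bound is integrable, so each $\gamma_h$ is continuous in $\lambda$ by
dominated convergence. As $\gamma_0>0$, so is each $\rho_h$. $\square$

\section{Proof of Theorem \ref{t:cons}}\label{a:cons}

By \eqref{eq:A} and \eqref{eq:key}, used at $\lambda_0$ with $n=T$, we have
$E|\hat\gamma_k-\tilde\gamma_k|\to0$ for each $k$. Since
$\tilde\gamma_k\to\gamma_k$ almost surely and $\gamma_0>0$, it follows that
$\hat\varrho\toP\varrho(\lambda_0)$. By \eqref{eq:ratio} and the hypothesis on
the bias,
$\epsilon_T:=\sup_{\lambda\in\Lambda}\|\varrho_T(\lambda)-\varrho(\lambda)\|\to0$.
The triangle inequality and $S(\hat\lambda)\le S(\lambda_0)$ now give
\begin{equation}\label{eq:tri}
\begin{split}
\|\varrho(\hat\lambda)-\varrho(\lambda_0)\|
&\le\epsilon_T+\|\varrho_T(\hat\lambda)-\hat\varrho\|+\|\hat\varrho-\varrho(\lambda_0)\|\\
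&\le\epsilon_T+\|\varrho_T(\lambda_0)-\hat\varrho\|+\|\hat\varrho-\varrho(\lambda_0)\|\\
&\le2\epsilon_T+2\|\hat\varrho-\varrho(\lambda_0)\|\toP0 .
\end{split}
\end{equation}
A continuous injection on a compact set has a continuous inverse on its image.
Hence $\hat\lambda\toP\lambda_0$. $\square$

\section{Proof of Theorem \ref{t:clt}}\label{a:clt}

Choose $d^*\in(0,1/4)$ and a closed ball $V\subset\Lambda$ centred at
$\lambda_0$ on which $d\le d^*$. We may take $\sigma=1$. Then \eqref{eq:dom}
holds on $V$ with this $d^*$. The gradient of $f_\lambda(\omega)$ in $\lambda$ is
bounded on $V$ by a multiple of the integrable function
$|\omega|^{-2d^*}(1+|\log|\omega||)$, so $\varrho$ is differentiable at
$\lambda_0$.

\medskip
\noindent\textbf{Part 1}: The effect of the fitted mean is $o(T^{-1/2})$.

For $|u|=1$, the function $U(\omega)=\sum_{t=1}^Tu_te^{it\omega}$ satisfies
$|U|^2\le T$ and $\int_{-\pi}^\pi|U|^2\,d\omega=2\pi$. Splitting the integral at
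$|\omega|=1/T$ gives, for $\lambda\in V$,
$$
E_\lambda[(u'Y)^2]=\int_{-\pi}^\pi|U|^2f_\lambda\,d\omega
\le cT\int_{-1/T}^{1/T}|\omega|^{-2d^*}d\omega+2\pi cT^{2d^*}=O(T^{2d^*}).
$$
Since $\gamma_0$ is continuous and positive on $V$, we obtain
$\sup_V\kappa_T=o(\sqrt T)$. By \eqref{eq:key} and \eqref{eq:ratio},
\begin{equation}\label{eq:rate}
\hat\varrho-\tilde\varrho=o_P(T^{-1/2}),\qquad
\sup_{\lambda\in V}\|\varrho_T(\lambda)-\varrho(\lambda)\|=o(T^{-1/2}).
\end{equation}
In particular, $Z_T:=\sqrt T(\hat\varrho-\varrho(\lambda_0))\toD N(0,C)$.

\medskip
\noindent\textbf{Part 2}: Linearization.

By Corollary \ref{c:arfima}, $\hat\lambda\toP\lambda_0$. When $\hat\lambda\in V$,
the inequalities in \eqref{eq:tri} hold with the supremum in $\epsilon_T$ taken
over $V$ only. Hence $\varrho(\hat\lambda)-\varrho(\lambda_0)=O_P(T^{-1/2})$.
Because $D$ has full column rank, $\|\varrho(\lambda)-\varrho(\lambda_0)\|$ is at
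least a positive multiple of $|\lambda-\lambda_0|$ near $\lambda_0$. Therefore
$\hat v:=\sqrt T(\hat\lambda-\lambda_0)=O_P(1)$.

Let $v^*=(D'WD)^{-1}D'WZ_T$. This is also $O_P(1)$, so
$\lambda_0+v^*/\sqrt T\in V$ with probability tending to one. For both
$v=\hat v$ and $v=v^*$, differentiability and \eqref{eq:rate} give
$$
T\,S(\lambda_0+v/\sqrt T)=\|Z_T-Dv\|^2+o_P(1).
$$
The vector $Z_T-Dv^*$ is $W$-orthogonal to the columns of $D$, and $\hat\lambda$
minimizes $S$. Consequently
$$
\|D(\hat v-v^*)\|^2=\|Z_T-D\hat v\|^2-\|Z_T-Dv^*\|^2\le o_P(1).
$$
Thus $\hat v-v^*\toP0$, and $v^*$ has the stated limit distribution. $\square$

\section*{References}

\begingroup
\leftskip 0.2in
\parindent -0.2in
\parskip 3pt

\noindent\hspace{-0.2in}Caron, E. \& Dede, S. (2017). Asymptotic distribution
of least squares estimators for linear models with dependent errors: regular
designs. arXiv:1710.05963.

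Dufour, J.-M. (1986). Bias of $S^2$ in linear regressions with dependent
errors. {\it The American Statistician} 40, 284--285.

Granger, C. W. J. \& Joyeux, R. (1980). An introduction to long-memory time
series models and fractional differencing. {\it Journal of Time Series
Analysis} 1, 15--29.

Hannan, E. J. (1976). The asymptotic distribution of serial covariances.
{\it The Annals of Statistics} 4, 396--399.

Hosking, J. R. M. (1981). Fractional differencing. {\it Biometrika} 68,
165--176.

Hosking, J. R. M. (1996). Asymptotic distributions of the sample mean,
autocovariances, and autocorrelations of long-memory time series. {\it Journal
of Econometrics} 73, 261--284.

Ing, C.-K., Chiou, H.-T. \& Guo, M. (2016). Estimation of inverse
autocovariance matrices for long memory processes. {\it Bernoulli} 22,
1301--1330.

Kiviet, J. F. \& Kr\"amer, W. (1992). Bias of $s^2$ in the linear regression
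model with correlated errors. {\it Review of Economics and Statistics} 74,
362--365.

Kr\"amer, W. \& Berghoff, S. (1991). Consistency of $s^2$ in the linear
regression model with correlated errors. {\it Empirical Economics} 16,
375--377.

Lana, G. C. (2016). {\it Bias Corrected Minimum Distance Estimator for Short
and Long Memory Models}. Thesis, Universidade Federal de Minas Gerais.

Lana, G. C., Franco, G. C. \& Ndreca, S. (2018). Bias corrected minimum
distance estimator for short and long memory processes. arXiv:1809.07415.

Neudecker, H. (1977). Bounds for the bias of the least squares estimator of
$\sigma^2$ in the case of a first-order autoregressive process (positive
autocorrelation). {\it Econometrica} 45, 1257--1262.

Newey, W. K. \& McFadden, D. (1994). Large sample estimation and hypothesis
testing. In {\it Handbook of Econometrics}, Vol.~4, 2111--2245. Amsterdam:
Elsevier.

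Pakes, A. \& Pollard, D. (1989). Simulation and the asymptotics of optimization
estimators. {\it Econometrica} 57, 1027--1057.

Tieslau, M. A., Schmidt, P. \& Baillie, R. T. (1996). A minimum distance
estimator for long-memory processes. {\it Journal of Econometrics} 71,
249--264.

Wolfowitz, J. (1957). The minimum distance method. {\it The Annals of
Mathematical Statistics} 28, 75--88.

\endgroup

\end{document}
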